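# Asymptotics of the Isotonic Conditional Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression estimates a conditional distribution function without a bandwidth when the response increases stochastically with a real covariate. We consider continuous data and an interior covariate value at which the conditional distribution function is continuous, has an interval as its support, and is differentiable in the covariate in the uniform norm. We prove that the error process converges weakly in the uniform norm and obeys a functional law of the iterated logarithm. We identify the limit set, which is not compact unless the derivative vanishes identically. Under uniform versions of the conditions on a compact interior interval of covariate values, we also find the exact almost sure size of the maximal error and of the largest atom of the estimator.

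*Key words and phrases:* conditional distribution, isotonic regression, Kiefer process, rearrangement, functional laws of the iterated logarithm.

## 1. Introduction

We study the conditional empirical process that arises when smoothing is replaced by an order restriction. It has a continuous weak limit, but its almost sure behavior differs in kind from that of the classical empirical process.

Stute [20] proved weak convergence of the nearest neighbor conditional empirical process. Horváth and Yandell [14] showed that both the kernel and the nearest neighbor processes can be approximated by Brownian bridges and have Finkelstein's [10] compact set as their set of limit points. See also Einmahl and Mason [7].

The isotonic estimator was studied by El Barmi and Mukerjee [9] for finitely many covariate values. Mösching and Dümbgen [19] and Henzi, Ziegel, and Gneiting [13] developed it for general covariates. In the Lipschitz case, [19] gives the rates $O_P(n^{-1/3})$ at a point and $O_P((\log n/n)^{1/3})$ uniformly. Risk bounds and censored data are treated in [16] and [2].

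For a single monotone function much more is known. The pointwise limit law for regression goes back to Brunk [3]. Dümbgen, Wellner, and Wolff [5] proved the law of the iterated logarithm for Grenander's estimator. Durot, Kulikov, and Lopuhaä [6] found the limit law of the maximal error. These results correspond to one fixed level of the response. We know of no corresponding theorem for the whole estimated distribution function with a continuous covariate.

Let $(Y_i,X_i)$, $i\ge1$, be independent copies of a vector $(Y,X)$ in $\mathbf R^2$ with continuous marginals. Suppose that
$$m(y\mid x)=P\{Y\le y\mid X=x\}$$
is nonincreasing in $x$. Let $X_{1:n}<\dots<X_{n:n}$ be the ordered covariates, let $Y_{[i]}$ be the response attached to $X_{i:n}$, and put $S_j(y)=\#\{i\le j:Y_{[i]}\le y\}$. The slopes of the least concave majorant of $j\mapsto S_j(y)$ are
$$\theta_i(y)=\min_{0\le j<i}\ \max_{i\le k\le n}\frac{S_k(y)-S_j(y)}{k-j}.\tag{1.1}$$
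The isotonic estimator is $m_n(y\mid X_{i:n})=\theta_i(y)$. Between consecutive design points we allow any convex combination of the two adjacent fits, with weights independent of $y$. Then $m_n(\cdot\mid x)$ is a distribution function.

The fit uses only the ranks of the covariates, so we take $X$ uniform on $[0,1]$. For a covariate with a continuous positive density, the derivatives below are to be divided by that density.

Let $r(\cdot\mid x)$ be the quantile function of $m(\cdot\mid x)$. Our process is
$$e_n(s\mid x)=m_n(r(s\mid x)\mid x)-s,\qquad 0<s<1,\tag{1.2}$$
with $e_n(0\mid x)=e_n(1\mid x)=0$. Put
$$c_x(s)=-\frac{\partial}{\partial u}m(r(s\mid x)\mid u)\Big|_{u=x},\qquad \kappa(x)=\max_s\, s(1-s)c_x(s).$$

Suppose that $0<x<1$, that $m(\cdot\mid x)$ is continuous with an interval as its support, and that the derivative in the covariate exists uniformly in $y$. We show that $n^{1/3}e_n$ converges weakly to a continuous process. Our main result, Theorem 5.1, determines all limit points of $(n/(2\log\log n))^{1/3}e_n$. It implies that almost surely
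$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}\sup_y|m_n(y\mid x)-m(y\mid x)|=(6\kappa(x))^{1/3},\tag{1.3}$$
and that for every $\delta>0$
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}\sup_{|s-s'|\le\delta}|e_n(s\mid x)-e_n(s'\mid x)|=(24\kappa(x))^{1/3}.\tag{1.4}$$
The constant in (1.4) does not depend on $\delta$. Thus, if $\kappa(x)>0$, the almost sure error on arbitrarily short intervals exceeds the error on half-lines. For the processes of [14] the corresponding constant tends to zero with $\delta$.

As in [5], we start from a Strassen-type theorem for a local empirical process. Here the map from that process to the estimator is discontinuous at the functions that matter, and the limit set is not a continuous image of the Strassen ball. We identify it by a rearrangement argument.

Section 2 collects the probabilistic tools. Weak convergence is proved in Section 3, and the limit set is studied in Section 4. Section 5 contains the law of the iterated logarithm, and Section 6 the results that are uniform in $x$. We write $\|\cdot\|$ for the uniform norm and $f_\pm=\max(\pm f,0)$. The letter $C$ denotes positive constants that do not depend on $n$.

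## 2. Preliminaries

We may assume that $Y_i\le y$ if and only if $V_i\le m(y\mid X_i)$, where the $V_i$ are independent, uniform on $[0,1]$, and independent of the covariates. We use the scale $h=h_n=(\lambda_n/n)^{1/3}$ and points $x\in J\subset(0,1)$ in three cases:

- Case I: $\lambda_n=1$ and $J$ is a single point.
- Case II: $\lambda_n=2\log\log n$ and $J$ is a single point.
- Case III: $\lambda_n=\frac23\log n$ and $J$ is a nondegenerate compact interval.

For $x+ht\in[0,1]$, let $\chi_i(t)=1\{X_i\le x+ht\}-1\{X_i\le x\}$ and
$$W_{n,x}(t,s)=\frac1{nh^2}\sum_{i\le n}(1\{V_i\le s\}-s)\chi_i(t).$$
Convergence of functions of $(t,s)$ means uniform convergence on each set $[-T,T]\times[0,1]$. The norm on that set is $\|\cdot\|_T$.

Let $\mathcal F$ consist of the functions $1\{u\in\Delta\}g(u,v)$, where $\Delta$ is an interval and $g$ is $1\{v\le m(y\mid u)\}-m(y\mid u)$, or $1\{v\le s\}-s$, or a difference of two such functions. This class is built from intervals and totally ordered families, so it has uniformly polynomial covering numbers. Talagrand's inequality [21], the moment bound in [8], and the maximal inequality of Montgomery-Smith [18] give the following.

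**THEOREM A.** *Let $(X_i,V_i)$ be any i.i.d. pairs with $X_i$ uniform. Consider a subclass of $\mathcal F$ whose intervals lie in one interval of length $p$ and for which $Ef^2\le\sigma^2\le p$. If $\log(ep/\sigma^2)\le z\le n\sigma^2$, then, with an absolute constant $C$,*
$$P\Big\{\max_{k\le n}\sup_f\Big|\sum_{i\le k}(f(X_i,V_i)-Ef)\Big|>C(n\sigma^2z)^{1/2}\Big\}\le Ce^{-z}.$$

Let $W(t,s)$, $t\in\mathbf R$, $0\le s\le1$, be a two-sided Kiefer process. Its halves $t\ge0$ and $t\le0$ are independent continuous centered Gaussian processes with covariance $(|t|\wedge|t'|)(s\wedge s'-ss')$. The next result can be found in Bickel and Wichura [1].

**THEOREM B.** *As $k\to\infty$, the process $k^{-1/2}\sum_{i\le kt}(1\{V_i\le s\}-s)$, $t\ge0$, converges weakly to $W$.*

For a nonnegative $\xi\in L^2(\mathbf R)$, let $\xi^*$ be its nonincreasing rearrangement on $(0,\infty)$. We use two standard facts (cf. Lieb and Loss [15, Chap. 3]).

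**THEOREM C.** *For nonnegative $\xi,\zeta\in L^2(\mathbf R)$ we have $\|\xi^*-\zeta^*\|_2\le\|\xi-\zeta\|_2$. Also $\int_\Delta\xi\le\int_0^t\xi^*$ for every interval $\Delta$ of length $t$.*

Consider the functions
$$w(t,s)=\int_0^t\!\!\int_0^s\varphi(u,v)\,dv\,du,\qquad \varphi\in L^2(\mathbf R\times[0,1]),\quad \int_0^1\varphi(u,v)\,dv=0.\tag{2.1}$$
The energy of $w$ is $\mathcal E(w)=\iint\varphi^2$. The Strassen ball $\mathbf S=\{w:\mathcal E(w)\le1\}$ is compact.

The following lemma is of a known type (cf. [4, 7, 17]). We prove the form we need by the usual method.

**LEMMA 2.1.** *In Cases II and III the following statements hold with probability one.*

(i) *For any $x_n\in J$, the sequence $W_{n,x_n}$ is relatively compact and its limit points lie in $\mathbf S$.*

(ii) *In Case II every $w\in\mathbf S$ is a limit point of $W_{n,x}$. In Case III, for every $w\in\mathbf S$ and $x\in J$ there are $x_n\in J$ with $x_n\to x$ and $W_{n,x_n}\to w$.*

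*Proof.* (i) Fix integers $T,q$ and $\varepsilon>0$. Let $\Pi$ be bilinear interpolation on the grid of mesh $1/q$ in $[-T,T]\times[0,1]$, continued constantly in $t$. Let $W^k_{n,x}$ be $W_{n,x}$ with the sum stopped at $k$. Theorem A with $p=2Th$, $\sigma^2=Th/q$, and $z=\lambda_n$ gives
$$P\Big\{\max_{k\le n}\|W^k_{n,x}-\Pi W^k_{n,x}\|_T>C(T/q)^{1/2}\Big\}\le Ce^{-\lambda_n}.$$
Moreover, $\mathcal E(\Pi W^k_{n,x})^{1/2}$ is the supremum of
$$(nh^2)^{-1}\sum_{i\le k}\varphi((X_i-x)/h,V_i)$$
over the step functions $\varphi$ on the grid that are as in (2.1) and have $L^2$-norm one. The summands are bounded and centered and have variance $h$. A finite net and Bernstein's maximal inequality yield
$$P\Big\{\max_{k\le n}\mathcal E(\Pi W^k_{n,x})^{1/2}>1+\varepsilon\Big\}\le Ce^{-(1+\varepsilon)\lambda_n/2}.$$

Both bounds are summable along $n_j=\lfloor(1+\varepsilon)^j\rfloor$. In Case III they remain so after summation over a grid of points $x'\in J$ of mesh $\varepsilon h$. For $n_{j-1}<n\le n_j$ and $x\in J$ we can write
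$$W_{n,x}(t,s)=\rho\{W^n_{n_j,x'}(t_0+\rho't,s)-W^n_{n_j,x'}(t_0,s)\},$$
with $|t_0|\le\varepsilon$ and $\rho,\rho'=1+O(\varepsilon)$. Since $\mathbf S$ is compact, (i) follows on letting $q\to\infty$ and $\varepsilon\to0$.

(ii) It suffices to treat a countable dense family of $w$ with $\mathcal E(w)<1$ for which $\varphi$ is a step function of bounded support. Give $(X_i,V_i)$ the density $1+h\varphi((u-x)/h,v)$. Under this law $W_{n,x}$ has mean $w$, and it tends to $w$ in probability by Theorem A. The log likelihood ratio has mean $(\mathcal E(w)+o(1))\lambda_n/2$ and variance $O(\lambda_n)$. Hence, under the original law,
$$P\{\|W_{n,x}-w\|_T<\varepsilon\}\ge\exp\{-(\mathcal E(w)+o(1))\lambda_n/2\}.\tag{2.2}$$
The same bound holds with $n(1+o(1))$ summands, and so also with a Poisson number of mean $n$.

In Case II take $n_j=j^j$ and keep only the summands with $n_{j-1}<i\le n_j$. The events in (2.2) are then independent, and their probabilities have an infinite sum. The omitted summands are almost surely negligible by Theorem A.

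In Case III every subinterval of $J$ contains at least $1/(Ch)$ disjoint windows $[x-Th,x+Th]$. For a Poisson sample the corresponding events are independent, so all of them fail with probability at most $\exp(-n^\gamma)$ for some $\gamma>0$. Conditioning on the sample size $n$ multiplies this bound by at most $en^{1/2}$. The Borel–Cantelli lemma completes the proof. ∎

## 3. Weak Convergence

We use the following conditions at a point $x\in(0,1)$:

$$Y\text{ has a continuous law, and }m(y\mid u)\text{ is nonincreasing in }u;\tag{3.1}$$

$$m(\cdot\mid x)\text{ is continuous, and strictly increasing on }\{y:0<m(y\mid x)<1\};\tag{3.2}$$

$$\lim_{t\to0}\sup_y\Big|\frac{m(y\mid x+t)-m(y\mid x)}t+c_x(m(y\mid x))\Big|=0\quad\text{for some }c_x\in\mathcal C.\tag{3.3}$$

Here $\mathcal C$ is the set of nonnegative continuous functions on $[0,1]$ that vanish at $0$ and $1$. We do not assume that $c_x$ is positive.

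Given (3.1) and (3.2), condition (3.3) only asks that $u\mapsto m(\cdot\mid u)$ be differentiable at $x$ in the uniform norm. Indeed, if the derivative is $-d$, then monotonicity of $m(\cdot\mid x\pm t)$ gives
$$|d(y')-d(y)|\le|m(y'\mid x)-m(y\mid x)|/t+o(1),\qquad t\downarrow0,$$
uniformly in $y,y'\in[-\infty,\infty]$. Hence $d$ has the required form.

Call a function of $t$ *balanced* if its suprema over $t\le0$ and over $t\ge0$ are equal. For a continuous $\omega$ with $\omega(t)=o(|t|)$ at infinity and for $\gamma>0$, put
$$\partial(\omega,\gamma)=\{z:\ \omega(t)-\gamma t^2/2-zt\text{ is balanced}\}.$$
This is the closed interval between the one-sided slopes at $0$ of the least concave majorant of $\omega(t)-\gamma t^2/2$. Put $\partial(\omega,0)=\{0\}$, and write $\partial_cw(s)=\partial(w(\cdot,s),c(s))$.

**THEOREM 3.1.** *Almost surely, for all $c\in\mathcal C$ and $s\in[0,1]$, the set $\partial_cW(s)$ consists of one point $Z_c(s)$, and $Z_c$ is continuous. If (3.1)–(3.3) hold, then $n^{1/3}e_n(\cdot\mid x)$ converges weakly to $Z_{c_x}$ in the uniform norm.*

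For $0<\alpha<1$, let $q_\alpha(c)$ be the $(1-\alpha)$-quantile of $\|Z_c\|$.

**COROLLARY 3.1.** *Assume (3.1)–(3.3) and $c_x\not\equiv0$. If $\hat c_n\in\mathcal C$ and $\|\hat c_n-c_x\|\to0$ in probability, then*
$$P\Big\{\sup_y|m_n(y\mid x)-m(y\mid x)|\le n^{-1/3}q_\alpha(\hat c_n)\Big\}\to1-\alpha .$$

The next two lemmas will be used in all three cases. In Case III we assume that
$$\text{(3.1)–(3.3) hold for all }x\in J,\ \text{(3.3) is uniform in }x\in J,\ \text{and }c_x(s)\text{ is jointly continuous}.\tag{3.4}$$
Define
$$A_{n,x}(t)=\frac1{nh}\sum_{i\le n}\chi_i(t),\qquad N_{n,x}(t,y)=\frac1{nh^2}\sum_{i\le n}(1\{Y_i\le y\}-m(y\mid X_i))\chi_i(t),$$
$$R_n=\sup_{x\in J}\sup_{t,y}\frac{|N_{n,x}(t,y)|}{(1+|t|)^{2/3}}.$$

**LEMMA 3.1.** *Assume (3.1)–(3.3), and in Case III assume (3.4). Almost surely, for each $T$ and uniformly in $x\in J$,*
$$\sup_t|A_{n,x}(t)-t|\to0,\tag{3.5}$$
$$\sup_{|t|\le T}\sup_y|N_{n,x}(t,y)-W_{n,x}(t,m(y\mid x))|=O\Big(\Big(\frac{\log n}{nh^2}\Big)^{1/2}\Big).\tag{3.6}$$
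*Furthermore, $R_n=O_P(1)$ in Case I, and $\limsup R_n\le C$ a.s. in Cases II and III.*

*Proof.* The empirical distribution function of the $X_i$ has error $O((\log n/n)^{1/2})=o(h)$ a.s., which gives (3.5).

By (3.3), the unnormalized summands of the difference in (3.6) have variance $O(h^2)$. Apply Theorem A with $p=1$ and $z=2\log n$.

For $R_n$, apply Theorem A on $|t|\le2^k$ for each $k\ge0$.

- In Case I take $p=\sigma^2=2^{k+1}h$ and $z=z_0+k$, with $z_0$ large.
- In Case II take the same $p,\sigma^2$ and $z=\lambda_n+k$ along $n=2^j$. The maximum in Theorem A covers the intermediate sample sizes.
- In Case III take $p=1$, $\sigma^2=(2^kh)\wedge1$, and $z=2\log n$. Only $O(\log n)$ values of $k$ occur.

Each choice bounds $|N_{n,x}|$ by $C(2^k(1+k))^{1/2}$, with exceptional probabilities that are small in Case I and summable in the other cases. ∎

**LEMMA 3.2.** *Let $N_n,A_n,\mu_n$ vanish at $0$ and be defined on intervals that eventually contain every compact set. Assume that*

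- *$|N_n(t)|\le R(1+|t|)^{2/3}$, and $N_n$ tends locally uniformly to a continuous $\omega$;*
- *$A_n$ is nondecreasing and right-continuous, and $\sup_t|A_n(t)-t|\to0$;*
- *$\mu_n$ is nonincreasing, and $\mu_n(t)\to-\gamma t$ locally uniformly, where $\gamma\ge0$.*

*If $D_n(t)=N_n(t)+\int_0^t(\mu_n-z_n)\,dA_n$ is balanced, then the numbers $z_n$ are bounded and their limit points lie in $\partial(\omega,\gamma)$.*

*Proof.* Suppose that $z_n\ge\varepsilon>0$ along a subsequence. For $t\ge0$ we have
$$D_n(t)\le R(1+t)^{2/3}-\varepsilon A_n(t)\le C(R,\varepsilon).$$
Since $D_n$ is balanced, for every $T>0$
$$C(R,\varepsilon)\ge D_n(-T)\ge z_n(T-o(1))-R(1+T)^{2/3}-\gamma T^2/2-o(1).$$
The choice $T=1$ bounds $z_n$. If $\gamma=0$, a large $T$ gives a contradiction. The case $z_n\le-\varepsilon$ is symmetric. Thus $z_n$ is bounded, and $z_n\to0$ if $\gamma=0$.

Now let $\gamma>0$ and $z_n\to z$. Choose $T$ with $\gamma T>|z|+2$. Eventually $\mu_n-z_n\le-1$ to the right of $T$ and $\mu_n-z_n\ge1$ to the left of $-T$. Therefore $D_n(t)\le C-|t|/2$. Also $D_n(t)\to\omega(t)-\gamma t^2/2-zt$ locally uniformly. Both suprema converge, so the limit is balanced. ∎

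If $X_{k:n}\le x<X_{k+1:n}$, then $a=m_n(y\mid x)$ is a supporting slope at $k$ of the concave majorant of $S_j(y)$. So $S_j(y)-aj$ attains its maximum both at some $j\le k$ and at some $j\ge k$. Write $a=m(y\mid x)+hz$ and $\mu(t)=(m(y\mid x+ht)-m(y\mid x))/h$. It follows that
$$\frac1{nh^2}\sum_{i\le n}(1\{Y_i\le y\}-a)\chi_i(t)=N_{n,x}(t,y)+\int_0^t(\mu-z)\,dA_{n,x}\quad\text{is balanced}.\tag{3.7}$$

From now on put $z_n(s\mid x)=e_n(s\mid x)/h$. Suppose that (3.5) holds, that the left side of (3.6) tends to zero, and that $R_n$ is bounded. Then Lemma 3.2 gives, along any subsequence and for continuous $w$,
$$x_n\to x,\quad s_n\to s,\quad W_{n,x_n}\to w\quad\Longrightarrow\quad \operatorname{dist}\big(z_n(s_n\mid x_n),\partial_{c_x}w(s)\big)\to0.\tag{3.8}$$

*Proof of Theorem 3.1.* For $0<\eta<1/2$, the events
$$\Big\{\min_{\eta\le s\le1-\eta}W(1/k,s)\ge k^{-1/2}\Big\},\qquad k\ge1,$$
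have the same positive probability. By Blumenthal's zero–one law infinitely many of them occur. Hence, almost surely,
$$\limsup_{t\downarrow0}t^{-1/2}W(t,s)>0\qquad\text{for all }0<s<1.\tag{3.9}$$

If $c(s)>0$, the maximum of $W(t,s)-c(s)t^2/2-zt$ over $t\ge0$ is therefore attained only at positive $t$. So it is strictly decreasing in $z$. The maximum over $t\le0$ is nondecreasing in $z$, and thus $\partial_cW(s)$ is a single point.

Since $\sup_s|W(t,s)|=O((1+|t|)^{2/3})$ a.s., Lemma 3.2 applies with $N_n=W(\cdot,s_n)$, $A_n(t)=t$, and $\mu_n(t)=-c_n(s_n)t$. It shows that $Z_c(s)$ is jointly continuous in $(c,s)$.

Now consider Case I. Given the covariates, the $V_i$ attached to the successive neighbors on either side of $x$ are i.i.d. Theorem B and (3.5) show that $W_{n,x}$ converges weakly to $W$. We apply Lemma 3.1, Prohorov's theorem, and the almost sure representation theorem [22, Theorem 1.10.4]. Every subsequence has a further subsequence along which the samples can be realized so that, almost surely, $W_{n,x}\to W$ and the hypotheses of (3.8) hold. Then $z_n(s_n\mid x)\to Z_{c_x}(s)$ whenever $s_n\to s$, which is uniform convergence. ∎

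*Proof of Corollary 3.1.* Put $c=c_x$ and $w_0(t,s)=s(1-s)\int_0^te^{-|u|}du$. Since $w_0$ has finite energy, we can write $W=W'+\zeta w_0$, where $\zeta$ is a nondegenerate normal variable independent of $W'$.

Let $c(s)>0$. By (3.9), increasing $\zeta$ strictly increases the maximum over $t\ge0$ considered above. It does not increase the maximum over $t\le0$. So $Z_c(s)$ is strictly increasing in $\zeta$. Consequently $\max Z_c$ and $\min Z_c$ have no atoms away from $0$, and $P\{Z_c\equiv0\}=0$.

The distribution function $F$ of $\|Z_c\|$ is therefore continuous. Continuity of $c\mapsto Z_c$ gives $F(q_\alpha(\hat c_n))\to1-\alpha$ in probability. Finally, $\sup_y|m_n(y\mid x)-m(y\mid x)|=\|e_n(\cdot\mid x)\|$, and Theorem 3.1 applies. ∎

## 4. The Limit Set

This section is deterministic. Let $c\in\mathcal C$. For a bounded $f\ge0$ on $[0,1]$ define
$$I_c(f)=\inf\big\{\mathcal E(v):\ v(t,s)\ge f(s)t-c(s)t^2/2\ \text{ for all }t\ge0,\ 0\le s\le1\big\},\tag{4.1}$$
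where $v$ ranges over the functions (2.1). We call such a $v$ admissible for $f$. Similar obstacle problems, and their connection with concave majorants, occur in the study of boundary crossing probabilities (cf. Hashorva [12]). Put
$$\mathbf K_c^*=\{f\text{ bounded}:I_c(f_+)+I_c(f_-)\le1\},\qquad \mathbf K_c=\mathbf K_c^*\cap C[0,1].$$

**THEOREM 4.1.** (i) *Both sets are convex and closed in the uniform norm. Every $f\in\mathbf K_c^*$ satisfies*
$$\|f_+\|^3+\|f_-\|^3\le3\max_s s(1-s)c(s).$$

(ii) *Let $a,b\ge0$ and $a^3+b^3<3s_0(1-s_0)c(s_0)$. There is a neighborhood of $s_0$ such that $\mathbf K_c$ contains every continuous $f$ that vanishes outside it and satisfies $-b\le f\le a$. In particular, $\mathbf K_c$ is not compact unless $c\equiv0$.*

(iii) *Let $c\not\equiv0$ be concave and let $f\in\mathcal C$. If $L_t$ is the least concave majorant of $f-tc$ on $[0,1]$, then*
$$I_c(f)=\int_0^\infty\!\!\int_0^1L_t'(s)^2\,ds\,dt.\tag{4.2}$$

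Part (iii) covers location models with a positive log-concave error density. There $c_x$ is a multiple of the density-quantile function, which is concave.

*Proof.* (i) The functional $I_c$ is monotone and convex. It is lower semicontinuous because energy balls are compact. This gives convexity and closedness.

Let $v(t,s)=\int_0^t\xi(u,s)\,du$ be admissible for $f\ge0$, and let $a=f(s)>0$. Since $v(t,s)=O(t^{1/2})$, we must have $\gamma=c(s)>0$. Then
$$\int_0^\infty\xi(t,s)(a-\gamma t)_+\,dt=\gamma\int_0^{a/\gamma}v(t,s)\,dt\ge\frac{a^3}{3\gamma}=\int_0^\infty(a-\gamma t)_+^2\,dt .$$
The Cauchy–Schwarz inequality gives
$$a^3/(3\gamma)\le\int\xi(t,s)^2dt\le s(1-s)\mathcal E(v).$$
Applying this to $f_+$ and $f_-$ proves the bound.

(ii) Let $\tau$ be the tent function with $\tau(0)=\tau(1)=0$ and $\tau(s_0)=1$. Given $\rho<1$, take a neighborhood of $s_0$ on which $\tau\ge\rho$ and $c\ge\rho c(s_0)$. The choice
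$$\xi(t,s)=(a-\rho c(s_0)t)_+\,\tau(s)/\rho,\qquad t\ge0,$$
shows that $I_c(f_+)\le a^3/(3\rho^3s_0(1-s_0)c(s_0))$. The same holds for $f_-$ with $b$ in place of $a$. Choose $\rho$ close to $1$.

(iii) The choice $\xi(t,\cdot)=L_t$ gives the upper bound for $I_c(f)$. For the lower bound, replace $f$ by $(f-\varepsilon)_+$ and use Fatou's lemma. We may thus assume that $f$ has compact support in $(0,1)$. Then the right side of (4.2), which we call $Q$, is finite.

Let $t<t'$. The concave function $L_{t'}+(t'-t)c$ majorizes $f-tc$. Hence
$$L_t-L_{t'}\le(t'-t)c,$$
with equality wherever $L_{t'}=f-t'c$. Elsewhere $L_{t'}$ is locally linear. So $L_t-L_{t'}$ has a local supporting line from above at every interior point, and it is concave.

The measures $\nu_t=-L_t''$ therefore decrease with $t$, and they vanish for large $t$. There is a measure $M$ with $\nu_t=M((t,\infty)\times\cdot\,)$ for almost all $t$. Also $\nu_t$ is carried by the set $\{L_t=f-tc\}$. For admissible $v$, integration by parts gives
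$$\int_0^\infty\!\!\int_0^1\partial_s\xi\;L_t'\,ds\,dt=\int v\,dM\ge\int\Big(f(s)t-\frac{c(s)t^2}2\Big)dM=\int_0^\infty\!\!\int(f-tc)\,d\nu_t\,dt=Q.$$
By the Cauchy–Schwarz inequality, $\mathcal E(v)\ge Q$. ∎

The next two lemmas connect these sets with the Strassen ball. In the first, the location of the maximum in $t$ depends irregularly on $s$. Rearranging in $t$ removes this dependence without increasing the energy.

**LEMMA 4.1.** *Let $w\in\mathbf S$ and $\varepsilon>0$. There are continuous $g_1,g_2\ge0$ such that*
$$\partial_cw(s)\subset[-g_2(s)-\varepsilon,\ g_1(s)+\varepsilon],\qquad0\le s\le1,$$
*and $I_{c'}(g_1)+I_{c'}(g_2)\le1$ for all $c'\in\mathcal C$ in a neighborhood of $c$.*

*Proof.* Write $w(t,s)=\int_0^t\xi(u,s)\,du$. For $t\ge0$ set
$$v_1(t,s)=\int_0^t(\xi_+(\cdot,s))^*,\qquad v_2(t,s)=\int_0^t(\xi_-(\cdot,s))^*,$$
and let both vanish for $t<0$.

The curves $s\mapsto\xi_\pm(\cdot,s)$ in $L^2(\mathbf R)$ are absolutely continuous, with derivatives $\pm1\{\pm\xi>0\}\partial_s\xi$. By Theorem C, the rearranged curves are absolutely continuous with no greater speed. Hence
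$$\mathcal E(v_1)+\mathcal E(v_2)\le\mathcal E(w)\le1.\tag{4.3}$$
Each $v_i$ is concave in $t\ge0$ and satisfies $0\le v_i(t,s)\le t^{1/2}$.

Let $c(s)>0$ and $z\in\partial_cw(s)$. The function $w(t,s)-c(s)t^2/2-zt$ has a global maximum at some $t_0\ge0$. Comparing its values at $t_0$ and $t_0-t$, we obtain for all $t>0$
$$v_1(t,s)\ge\int_{t_0-t}^{t_0}\xi(u,s)\,du\ge zt+c(s)t_0t-\frac{c(s)t^2}2\ge zt-\frac{c(s)t^2}2 .\tag{4.4}$$
There is also a global maximum on the negative half-line, and it gives $v_2(t,s)\ge-zt-c(s)t^2/2$. Both conclusions are trivial if $c(s)=0$.

For $0<\delta<1$ define the continuous functions
$$\psi_i(s)=\min_{\delta\le t\le1/\delta}\{v_i(t,s)/t+c(s)t/2\}.$$
We have shown that $\partial_cw(s)\subset[-\psi_2(s),\psi_1(s)]$. If $\|c'-c\|\le\delta^2$, then for every $t>0$
$$\psi_i(s)\le v_i(t,s)/t+c'(s)t/2+C\delta^{1/2}.$$
For $\delta\le t\le1/\delta$ this is immediate. For $t<\delta$ use the value at $\delta$ and concavity. For $t>1/\delta$ use the value at $1/\delta$ and $\delta v_i(1/\delta,s)\le\delta^{1/2}$.

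Choose $\delta$ with $C\delta^{1/2}\le\varepsilon$, and let $g_i=(\psi_i-\varepsilon)_+$. Then $v_i$ is admissible for $g_i$ with respect to $c'$, and (4.3) completes the proof. ∎

**LEMMA 4.2.** *Let $f\in\mathbf K_c$ and $\varepsilon>0$. There are $w\in\mathbf S$ and a continuous $g$ such that $\|g-f\|\le\varepsilon$ and $\partial_cw(s)=\{g(s)\}$ for all $s$.*

*Proof.* Take a Lipschitz function $p$ with $\|p-f\|\le\varepsilon/3$. Set $g=\rho\operatorname{sign}(p)(|p|-\varepsilon/3)_+$, with $\rho<1$ so close to $1$ that $\|g-f\|\le\varepsilon$. Then $g_\pm\le\rho f_\pm$. In particular, $g$ vanishes wherever $c$ does.

If $v$ is admissible for $f_\pm$, then $\rho v$ is admissible for $g_\pm$. So there are $v_1,v_2$, admissible for $g_+,g_-$, with $\mathcal E(v_1)+\mathcal E(v_2)<1$. Define
$$w(t,s)=\begin{cases}-\delta g(s)-v_1(-t-\delta,s),&t<-\delta,\\ t\,g(s),&|t|\le\delta,\\ \delta g(s)-v_2(t-\delta,s),&t>\delta.\end{cases}$$
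Its energy is at most $\mathcal E(v_1)+\mathcal E(v_2)+2\delta\int g'^2$, which is below $1$ for small $\delta$.

Let $\Psi(t)=w(t,s)-c(s)t^2/2-g(s)t$. For $|t|\le\delta$ we have $\Psi(t)=-c(s)t^2/2$. For $|t|>\delta$ admissibility gives
$$\Psi(t)\le c(s)\{(|t|-\delta)^2-t^2\}/2\le0.$$
The concave majorant of $\Psi$ lies between $\Psi$ and $0$. It therefore has derivative $0$ at the origin, and $\partial_cw(s)=\{g(s)\}$. ∎

The roughness of $g$ enters the energy only through the term $2\delta\int g'^2$, and $\delta$ is arbitrary. This is why compactness is lost.

## 5. Limit Points of the Isotonic Process

We now work in Case II, so that
$$z_n(s\mid x)=\Big(\frac n{2\log\log n}\Big)^{1/3}e_n(s\mid x).$$

**THEOREM 5.1.** *Assume (3.1)–(3.3). With probability one,*
$$\inf_{f\in\mathbf K_{c_x}}\|z_n(\cdot\mid x)-f\|\to0,$$
*and the set of limit points of $z_n(\cdot\mid x)$ in the uniform norm is $\mathbf K_{c_x}$.*

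Combining this with parts (i) and (ii) of Theorem 4.1 gives the following.

**COROLLARY 5.1.** *Under (3.1)–(3.3), relations (1.3) and (1.4) hold almost surely. If $c_x\not\equiv0$, then almost surely the sequence $z_n(\cdot\mid x)$ is bounded but not relatively compact in the uniform norm.*

For (1.4), note that the maximum of $a+b$ subject to $a^3+b^3\le3\kappa(x)$ is $(12\kappa(x))^{1/3}$.

Since equicontinuity is not available, the jumps of $z_n$ need a separate argument.

**LEMMA 5.1.** *Under (3.1)–(3.3), the largest jump of $z_n(\cdot\mid x)$ tends to zero almost surely.*

*Proof.* By Lemma 2.1 and (3.8), the functions $z_n$ are uniformly bounded, and $z_n(s_n\mid x)\to0$ if $s_n$ tends to $0$ or $1$. It is enough to consider jumps in $[\eta,1-\eta]$ for a fixed $\eta>0$.

Let $2^{j-1}<n\le N=2^j$. We first show that almost surely, for all large $n$, there is a $b\in[N^{-0.6},N^{-0.4}]$ such that
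$$\min_{\eta\le s\le1-\eta}\ \sum_{i\le n}(1\{V_i\le s\}-s)1\{x<X_i\le x+b\}\ge(Nb)^{1/2}.\tag{5.1}$$

Consider the scales $b_l=N^{-0.6}j^l\le N^{-0.4}$, $l\ge1$. There are at least $j/(C\log j)$ of them. Almost surely, for large $j$, each interval $(x+b_{l-1},x+b_l]$ contains between $Nb_l/4$ and $2Nb_l$ of the first $n$ covariates, for every $n$ in the block.

Given the covariates, the $V_i$ in different intervals form independent i.i.d. sequences. The event that $W>2$ on $[1/4,2]\times[\eta,1-\eta]$ has positive probability. By Theorem B there is a $p_0>0$ such that, with conditional probability at least $p_0$, the sum over the $l$th interval exceeds $2(Nb_l)^{1/2}$ for all these $n$ and $s$. This fails for all $l$ with probability at most $(1-p_0)^{j/(C\log j)}$, which is summable.

By Theorem A with $z=3\log j$, the sum over $(x,x+b_{l-1}]$ is almost surely $O((Nb_l\log j/j)^{1/2})$, uniformly in $l$, $n$, and $s$. This proves (5.1).

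Suppose now that $a=m_n(y\mid x)$ and $a'=m_n(y-\mid x)$ satisfy $a-a'\ge\varepsilon h$, where $m(y\mid x)\in[\eta,1-\eta]$. Put
$$D(u)=\sum_{i\le n}(1\{Y_i\le y\}-a)(1\{X_i\le u\}-1\{X_i\le x\}),$$
and define $D'$ in the same way with $y-$ and $a'$. By (3.7), both functions attain their maxima on each side of $x$.

Let $\nu(u)$ be the signed number of covariates between $x$ and $u$. The responses are distinct, so
$$|D'(u)-D(u)-(a-a')\nu(u)|\le1.$$
Looking to the left of $x$ gives $\max D'\le\max D+1$. If $u^*\ge x$ maximizes $D$, then $\max D'\ge\max D+\varepsilon h\nu(u^*)-1$. Hence $\nu(u^*)\le2/(\varepsilon h)$.

By Bernstein's inequality, this forces $u^*-x\le n^{-0.65}$ for large $n$. Since $|m(y\mid u)-a|\le Ch$ for $|u-x|\le h$, Theorem A yields
$$\max D=D(u^*)\le C(n^{0.35}\log n)^{1/2}+Ch\nu(u^*)=O(n^{0.18}).$$
On the other hand, (5.1) and (3.6) give
$$D(x+b)\ge(Nb)^{1/2}-Cn^{1/6}\log n-ChNb\ge\tfrac12N^{0.2}.$$
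These bounds are incompatible for large $n$. ∎

*Proof of Theorem 5.1.* Write $c=c_x$. By Lemma 2.1, every subsequence has a further subsequence along which $W_{n,x}\to w\in\mathbf S$. Take $g_1,g_2$ from Lemma 4.1. They are continuous, so (3.8) and compactness of $[0,1]$ imply that eventually
$$-g_2-2\varepsilon\le z_n(\cdot\mid x)\le g_1+2\varepsilon.\tag{5.2}$$

By Lemma 5.1, $z_n$ is eventually within $\varepsilon$ of a continuous function. Truncate that function at $-g_2$ and $g_1$. The result lies in $\mathbf K_c$, by monotonicity of $I_c$, and it is within $3\varepsilon$ of $z_n$. This proves the first assertion. Since $\mathbf K_c$ is closed, it contains all limit points.

Conversely, let $f\in\mathbf K_c$ and take $w,g$ from Lemma 4.2. By Lemma 2.1, $W_{n,x}\to w$ along a subsequence. Along it, (3.8) gives $\|z_n-g\|\to0$. The set of limit points is closed and $\varepsilon$ is arbitrary, so it contains $f$. ∎

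## 6. Uniformity in the Covariate

We turn to Case III, in which $z_n=(3n/(2\log n))^{1/3}e_n$. Put $\kappa_J=\max_{x\in J}\kappa(x)$.

**THEOREM 6.1.** *Assume (3.4). With probability one,*
$$\sup_{x\in J}\ \inf_{f\in\mathbf K^*_{c_x}}\|z_n(\cdot\mid x)-f\|\to0,$$
*and for every $x\in J$ and $f\in\mathbf K_{c_x}$ there are $x_n\in J$ with $x_n\to x$ and $\|z_n(\cdot\mid x_n)-f\|\to0$.*

Together with Theorem 4.1, this gives the exact constant for the uniform rate of [19].

**COROLLARY 6.1.** *Under (3.4),*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/3}\sup_{x\in J}\sup_y|m_n(y\mid x)-m(y\mid x)|=(2\kappa_J)^{1/3}\qquad a.s.$$

*Proof of Theorem 6.1.* Given $x_n\in J$, pass to a subsequence with $x_n\to x$ and $W_{n,x_n}\to w\in\mathbf S$. Then (5.2) holds for $z_n(\cdot\mid x_n)$. Since $\|c_{x_n}-c_x\|\to0$, Lemma 4.1 shows that the truncation of $z_n(\cdot\mid x_n)$ at $-g_2$ and $g_1$ eventually lies in $\mathbf K^*_{c_{x_n}}$. This proves the first assertion. The second follows from Lemmas 2.1(ii) and 4.2, relation (3.8), and a diagonal argument. ∎

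When $\kappa_J>0$, the set $\mathbf K^*$ in Theorem 6.1 cannot be replaced by $\mathbf K$. In fact, some fitted distribution has a single atom whose mass exceeds the maximal error.

**THEOREM 6.2.** *Under (3.4),*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/3}\sup_{x\in J}\sup_y\{m_n(y\mid x)-m_n(y-\mid x)\}=(8\kappa_J)^{1/3}\qquad a.s.$$

*Proof.* An atom has mass at most $h(\|(z_n)_+\|+\|(z_n)_-\|)$. The upper bound therefore follows from Theorems 6.1 and 4.1(i).

For the lower bound, let $\kappa_J=s_0(1-s_0)c_{x_0}(s_0)>0$. Choose $0<a<a'$ with $2a'^3<3\kappa_J$. Take short intervals $J_0\subset J$ and $B\subset(0,1)$ containing $x_0$ and $s_0$. Put $k_n=\lfloor Tnh\rfloor$, with $T$ large and fixed. We condition on covariates that satisfy (3.5).

Let $X_{i:n}\in J_0$, and let $s=V_{[i]}\in B$ be the uniform variable attached to it. Given $s$, the indicators $1\{Y_{[i-l]}\le Y_{[i]}\}$, $1\le l\le k_n$, are independent. Their means $p_l\ge s$ are nondecreasing in $l$ and satisfy
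$$p_l=s+c_{X_{i:n}}(s)\,l/n+o(h).$$
Let $L_i$ be the event that the walk
$$\sum_{l\le k}\big(1\{Y_{[i-l]}\le Y_{[i]}\}-s-ah\big)\tag{6.1}$$
is nonnegative for all $k\le k_n$. Let $L_i'$ be the corresponding event for the steps $s-ah-1\{Y_{[i+l]}\le Y_{[i]}\}$. We need two estimates for (6.1). By symmetry they also hold for the second walk.

First, there is a $\gamma<1/6$ such that, uniformly in $i$ and $s$,
$$P\{L_i\mid s\}\ge\pi_n:=hn^{-\gamma}.\tag{6.2}$$
To see this, continue the walk with $p_l=p_{k_n}$ for $l>k_n$. Its drift is at least $-ah$. By the gambler's ruin estimate, it reaches the level $1/h$ before becoming negative with probability at least $h/C$. As the $p_l$ are nondecreasing, it remains to bound from below the probability that the walk, started from $1/h$ at time zero, stays nonnegative for $k_n$ steps.

Replace $p_l$ by $\max(p_l,s+a'h)$. The drift becomes at least $(a'-a)h$, and the probability in question becomes at least $1/C$. Under the new law the log likelihood ratio has variance $O(\log n)$ and mean
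$$(1+o(1))\sum_l\frac{(a'h-c_{X_{i:n}}(s)l/n)_+^2}{2s(1-s)}=\frac{(1+o(1))\,a'^3\log n}{9s(1-s)c_{X_{i:n}}(s)} .$$
Since $a'^3/(9\kappa_J)<1/6$, Chebyshev's inequality gives (6.2) if $J_0$ and $B$ are short enough.

Second, for every $\varepsilon>0$ and all large $n$, the walk (6.1) stays nonnegative for its first $k$ steps with probability at most
$$n^{\varepsilon}k^{-1/2},\qquad1\le k\le k_n.\tag{6.3}$$
For the centered walk, with $p_l\equiv s+ah$, the classical bound is $Ck^{-1/2}$. If $k\le h^{-2}$, the likelihood ratio with respect to that walk has bounded moments of every order, so Hölder's inequality applies. The remaining $k$ are covered because $k_n=O(h^{-2}\log n)$.

Using independent auxiliary randomization, thin $L_i$ and $L_i'$ to subevents of conditional probability exactly $\pi_n$. Let $E_i$ be the event that $V_{[i]}\in B$ and both subevents occur. Then $P(E_i)=|B|\pi_n^2$.

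Let $i<j$. Given $V_{[i]}$ and $V_{[j]}$, four pieces are independent: the left walk from $i$, the right walk from $j$, and the two inner walks stopped short of the midpoint. By (6.3),
$$P(E_i\cap E_j)\le C\pi_n^2n^{2\varepsilon}/(j-i),\qquad0<j-i\le k_n .$$
The second moment inequality now shows that a group of $k_n$ consecutive indices contains an $i$ for which $E_i$ occurs with probability at least
$$k_n\pi_n^2n^{-3\varepsilon}\ge n^{-2\gamma-3\varepsilon}.$$
There are at least $1/(Ch)$ groups that depend on disjoint sets of observations. Choose $\varepsilon$ with $2\gamma+3\varepsilon<1/3$. By the Borel–Cantelli lemma, almost surely some $E_i$ occurs for every large $n$.

Fix such an $i$, and put $y=Y_{[i]}$. Every average of the indicators $1\{Y_{[l]}\le y\}$ over $i-k\le l\le i$ is at least $s+ah$. For $k\le k_n$ this follows from $L_i$. For $k>k_n$, Lemma 3.1 and monotonicity bound the average below by $s+h(c_{x_0}(s_0)T/8-C)$, which suffices for large $T$.

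In the same way, every average of $1\{Y_{[l]}<y\}$ over $i\le l\le i+k$ is at most $s-ah$. By (1.1),
$$\theta_i(y)-\theta_i(y-)\ge2ah.$$
Letting $a\uparrow(3\kappa_J/2)^{1/3}$ completes the proof. ∎
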